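# Voting over Shifted Grids for Signal Region Detection: A Sharp Jury Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block methods for locating weak spatial signals depend on where the grid is placed. Spatial CUSUM (SCUSUM) therefore runs all $k^2$ shifts of a grid of $k\times k$ blocks and lets them vote on each pixel. Any two voters share data, and the general guarantee for such a vote is only that it at most doubles the error probability $p$ of one grid. In this paper we ask whether the vote actually helps. For $k\ge5$, any rule applied to the blocks and any i.i.d. noise, we prove that away from the edge of the signal region the majority errs with probability at most $(2-2\log 2+4/k)\,p+7p^2$. The constant $2-2\log2=0.613\ldots$ is optimal, and we find the optimal constant for every larger voting threshold. The gain depends on the dimension. On the line the constant is $1$, and voting can hurt at every error level. In dimension $d$ it is asymptotic to $(2\log2)^d/(2\,d!)$. The planar bound extends to SCUSUM with its data-driven cut-offs.

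## 1 Introduction

In brain imaging, disease mapping and astronomy, a signal is often too weak to be seen at one location, so neighboring observations are pooled into blocks. The result then depends on an arbitrary choice of grid. A common remedy is to repeat the analysis on every shifted grid and combine the answers. This is the cycle spinning of Coifman and Donoho (1995), and Willett and Nowak (2007) vote over shifts to estimate level sets. In the SCUSUM method of Zhang and Zhu (2019) the vote is the central object. The *signal weight* of a pixel is the fraction of grids that flag it, and the detected region is obtained by thresholding the weights. For a convex loss, Jensen's inequality shows that averaging cannot hurt. That argument does not apply to the misclassification rate.

One line of earlier work treats votes under arbitrary dependence. If each voter errs with probability $p$, Markov's inequality bounds the probability that a fraction $c$ of them err by $p/c$. This gives the factor $2$ for majorities and for medians of $p$-values, which cannot be improved in general (Rüger, 1978; Kuncheva et al., 2003; Gasparin and Ramdas, 2024). Better bounds use information on the law of the fraction of wrong votes, such as its second moment (Masegosa et al., 2020) or a shape constraint (Shah and Samworth, 2013). Closest to our aim, Theisen et al. (2023) prove that the majority never hurts if this law satisfies an assumption called competence.

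A second line of work uses local dependence. Inequalities based on a dependency graph (Janson, 2004) give nothing here, because the blocks containing a pixel form a complete graph. Functions of a sliding window of i.i.d. variables, known as block factors, have been studied for their runs (Janson, 1984; Alon and Feldheim, 2014) and extremal two-point correlations (Gandolfi, Keane and de Valk, 1989). To our knowledge, the worst-case error of a vote among overlapping blocks has not been determined.

In this paper we determine it to first order in $p$, with no assumption on the rule, the noise law or the law of the weight. In the plane the Markov factor $1/c$ is replaced by
$$\kappa(c)=4(1-c+c\log c),\qquad \tfrac12\le c\le1 .$$
Since $\kappa(1/2)<1$, a Condorcet-type jury theorem holds for small $p$, even though every voter sees the pixel being judged. The proof wraps the image on a torus of side $2k$. There a deterministic inequality bounds the number of wrongly decided pixels by the number of wrong votes, up to terms that require two *disjoint* blocks to be wrong together.

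Section 2 formulates the problem. Section 3 gives the main results, and Section 4 studies three examples that show their limits. Section 5 applies the bound to SCUSUM, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

Zhang and Zhu observe $x(s)=\mu_1+\epsilon(s)$ in a signal region and $x(s)=\mu_0+\epsilon(s)$ in its complement, the indifference region. The noise is i.i.d. with an unspecified law. Inside either region the observations are therefore i.i.d. Until Section 5 we take $\{x(s):s\in\mathbb Z^2\}$ to be i.i.d., with values in any measurable space.

Fix a neighbor size $k$, and put $Q=\{0,\dots,k-1\}^2$ and $B_v=v+Q$. The blocks $B_v$ with a given residue $[v]=v\bmod k$ form one grid. A *block rule* assigns to each block a vote
$$Y_v=\phi_{[v]}\big((x(v+i))_{i\in Q},\,U_v\big)\in[0,1].$$
Here the $\phi_j$ are measurable, and the $U_v$ are i.i.d. randomizations independent of the data. We read $Y_v=1$ as a wrong label: a false alarm in the indifference region, or a miss in the signal region. Fractional votes allow for averages over repeated runs. The rule is *homogeneous* if $\phi_j$ does not depend on $j$, and *binary* if $Y_v\in\{0,1\}$.

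The weight of a pixel is
$$w(s)=\frac1{k^2}\sum_{v:\,s\in B_v}Y_v .$$
Let $p_j=\mathbb E Y_v$ for $[v]=j$ be the error of grid $j$, and set
$$p=\frac1{k^2}\sum_jp_j,\qquad p_{(2)}=\frac1{k^2}\sum_jp_j^2,\qquad q(c)=\frac1{k^2}\sum_{s\in Q}\mathbb P(w(s)\ge c).$$
For a homogeneous rule, $p_{(2)}=p^2$ and $q(c)=\mathbb P(w(0)\ge c)$.

We also consider the bilinear interpolation $\bar w$ of the weight map, with error
$$\bar q(c)=\frac1{k^2}\int_{[0,k]^2}\mathbb P(\bar w(\xi)\ge c)\,d\xi .$$
Our goal is to bound $q(c)$ and $\bar q(c)$ in terms of the single-grid errors alone.

## 3 Main results

The argument has two steps. Section 3.1 gives an inequality for an arbitrary array of votes, and Section 3.2 takes expectations in it. Section 3.3 treats small neighbor sizes and other dimensions.

### 3.1 The first step: counting on a torus

We start on a circle. Two windows that each hold more than half of the total mass must overlap substantially, which limits the number of such windows.

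**Lemma 1.** *Let $f:\mathbb Z_{2k}\to[0,\infty)$, and put*
$$M=\frac1k\sum_if(i),\qquad F(y)=\frac1k\sum_{i=0}^{k-1}f(y+i),\qquad S=\{y:F(y)\ge\theta\}.$$
*If $S\ne\varnothing$ and $M<2\theta$, then $\#S\le k$, and there is a set $I$ with $\#I\le k+1-\#S$ such that*
$$M+\frac1k\sum_{i\in I}f(i)\ge2\theta .$$

Now let $Y:\mathbb Z_{2k}^2\to[0,1]$ be any array. Write $W(x,y)=k^{-2}\sum_{i\in Q}Y((x,y)+i)$ for its window averages and $r(t)=k^{-1}\sum_xY(x,t)$ for its row masses. Define
$$D=\frac{\#\{W\ge c\}}{k^2},\qquad N=\frac1{k}\sum_{t=0}^{2k-1}r(t),$$
$$H=\frac1k\sum_{t=0}^{2k-1}(r(t)-1)_+,\qquad V=\frac1k\sum_{t=0}^{k-1}\min(r(t),1)\min(r(t+k),1).$$
Both $H$ and $V$ vanish if the support of $Y$ fits in a $k\times k$ square. Applying Lemma 1 horizontally and then vertically gives the key inequality.

**Lemma 2.** *For $k\ge5$ and $1/2\le c\le1$,*
$$D\le\Big(\kappa(c)+\frac4k\Big)N+(5.4-\kappa(c))\,H+(5.1-\kappa(c))\,V .$$

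### 3.2 The second step: the error of the vote

For a block rule, $H$ and $V$ are bounded by sums of products of votes of disjoint blocks. Their expectations are therefore of second order.

**Theorem 1.** *Let $1/2\le c\le1$. For every law of the observations and every block rule,*
$$q(c)\le\Big(\kappa(c)+\frac4k\Big)p+\big(7.8-1.5\,\kappa(c)\big)\,p_{(2)}\qquad(k\ge5),\tag{1}$$
$$\bar q(c)\le\kappa(c)\,p+\big(7.8-1.5\,\kappa(c)\big)\,p_{(2)}\qquad(k\ge1).\tag{2}$$
*The constant $\kappa(c)$ is optimal. For every $k$ there are homogeneous binary rules with $p\to0$ along which $\bar q(c)/p\to\kappa(c)$ and $q(c)/p\to\kappa(c)+O(1/k)$.*

The table compares the first-order factor with the general one.

| threshold $c$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| arbitrary dependence, $1/c$ | 2 | 1.667 | 1.429 | 1.250 | 1.111 |
| shifted grids, $\kappa(c)$ | 0.614 | 0.374 | 0.201 | 0.086 | 0.021 |

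For a homogeneous rule, (2) gives $\bar q(1/2)\le0.6138\,p+6.88\,p^2$. Thus, for every $k$, the interpolated majority map is strictly better than a single grid whenever $0<p\le0.056$.

Theorem 1 also applies to testing. Suppose each block yields a valid $p$-value $P_v$, and let $\tilde P(s)$ be the median over the blocks containing $s$. Taking $Y_v=\mathbb I(P_v\le\alpha)$ with a homogeneous rule gives
$$\mathbb P(\tilde P(s)\le\alpha)\le(0.614+4/k+6.88\,\alpha)\,\alpha ,$$
in place of Rüger's bound $2\alpha$.

### 3.3 Neighbor size and dimension

The first-order factor in (1) for the majority is below $1$ only when $k\ge11$, while Zhang and Zhu use $k=3,5,10$. A separate count covers the small sizes.

**Theorem 2.** *There is an absolute constant $p_0>0$ such that, for every $k\ge2$, every law of the observations and every homogeneous binary rule with $0<p<p_0$,*
$$\mathbb P(w(0)>1/2)<p .$$

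The definitions of Section 2 extend to cubes in $\mathbb Z^d$. The worst-case factor for the majority is
$$K_d=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{\mathbb P(w(0)\ge1/2)}p:\ k\ge\frac1\varepsilon,\ 0<p\le\varepsilon\Big\},$$
where the supremum runs over all laws and all homogeneous rules. We compare it with
$$\kappa_d=\Big|\Big\{x\in\mathbb R^d:\prod_i(1-|x_i|)_+\ge\tfrac12\Big\}\Big|=\frac{2^d}{(d-1)!}\int_0^{\log2}t^{d-1}e^{-t}\,dt .$$
This is the factor of the rule that flags a block whenever it contains a rare outlier.

**Theorem 3.** *We have $K_1=\kappa_1=1$ and $K_2=\kappa_2=2-2\log2$. For $d\ge3$, $\kappa_d<K_d\le2\kappa_d$. As $d\to\infty$,*
$$K_d\sim\kappa_d\sim\frac{(2\log2)^d}{2\,d!}.$$

So the plane is the first dimension in which a gain is guaranteed, and the last in which the outlier rule is exactly the worst case. For volume data, $0.266<K_3<0.534$.

## 4 Example Study

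**The outlier rule in the plane.** Let each pixel be an outlier with probability $\lambda$, and let $Y_v=1$ exactly when $B_v$ contains an outlier. For two-valued noise this amounts to thresholding the block mean. For fixed $k$ we have $p=k^2\lambda+O(\lambda^2)$. An isolated outlier at the origin produces
$$w(s)=(1-|s_1|/k)_+\,(1-|s_2|/k)_+ .$$
This function is bilinear on each unit square, so the same formula gives $\bar w$. Its superlevel set at $c$ has area $k^2\kappa(c)$ and contains $k^2\kappa(c)+O(k)$ lattice points. Two outliers affect the same point with probability $O(\lambda^2)$. Letting $\lambda\to0$ proves the optimality claim in Theorem 1.

On this example the second-moment bound $4\,\mathbb Ew^2$ gives only the factor $16/9$ as $k\to\infty$.

**The outlier rule on the line.** Let $d=1$ and $k=2h+1\ge3$. The majority at $s$ is correct exactly when the $2k-1$ pixels centered at $s$ contain $k+h$ consecutive non-outliers. Such a run has $h+1$ possible starting points. Unless the leftmost run starts at the first of them, it is preceded by an outlier. Hence
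$$1-\mathbb P(w>1/2)=(1-\lambda)^{k+h}(1+h\lambda)<(1-\lambda)^k=1-p .$$
On the line, voting is thus strictly worse than a single grid for this rule, at every $p\in(0,1)$.

**Weak voters in the plane.** Let a block vote $0$ if it contains an outlier, and otherwise let it vote $1$ with probability $\beta>1/2$. If a block is free of outliers with probability $\rho$, then $p=\beta\rho$ and
$$\mathbb P(w>1/2)\ge\rho^4\,\mathbb P\big(\mathrm{Bin}(k^2,\beta)>k^2/2\big).$$
For any $p\in(16^{-1/3},1/2)$, this exceeds $p$ when $\beta$ is close to $1/2$ and $k$ is large. So the planar jury theorem fails for $p\geq0.397$, although it holds for all $p<1/2$ with independent voters.

## 5 Application to SCUSUM

For each grid $j$ and each repetition $l\le m$, SCUSUM draws one representative from every block. It ranks the blocks by the mean $\tilde\mu_{v,l}$ of their remaining pixels. It then flags the top blocks, up to the maximizer of the CUSUM statistic of the reordered representatives. The signal weight $\tilde w(s)$ is the fraction of the $mk^2$ runs that flag $s$.

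The cut-offs depend on the whole image, so this is not a block rule. The bound nevertheless survives. Assume that the noise law is continuous, so that the ranking has no ties. Let $\mathscr R$ be a fixed union of $b$ blocks of one grid, each lying with its eight neighbors in the indifference region.

Let $\hat p_j$ be the fraction of the pixels of $\mathscr R$ flagged by grid $j$, averaged over the repetitions. Let $\hat p$ and $\hat p_{(2)}$ be the mean and mean square of the $\hat p_j$. Finally, let $\hat q(c)$ be the fraction of the pixels of $\mathscr R$ with $\tilde w\ge c$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $k\ge5$, $m\ge1$ and $b\geq1$,*
$$\mathbb E\sup_{1/2\le c\le1}\Big[\hat q(c)-\Big(\kappa(c)+\frac4k\Big)\hat p-\big(7.8-1.5\,\kappa(c)\big)\hat p_{(2)}\Big]_+\le C\,b^{-1/4}.$$
*The same holds inside the signal region, with "flagged" replaced by "not flagged" and $\tilde w$ by $1-\tilde w$.*

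No moment condition is needed. Because the bound is uniform in $c$, it covers the false positives of the data-driven threshold in the second step of SCUSUM whenever that threshold is at least $1/2$. At $c=1/2$ it covers both kinds of error. It is informative for weak signals, where the single-grid error is small but much larger than $b^{-1/4}$.

## 6 Conclusion

We have shown that voting over all shifts of a planar grid reduces small error probabilities, for every block rule and every i.i.d. noise. The worst-case first-order factor is $4(1-c+c\log c)$, which equals $2-2\log2$ for the majority. The observations in Theorems 1–3 may be vectors or functions as well as scalars.

The results concern pixels away from the edge of the signal region. We do not claim that the term $4/k$ or the second-order coefficient is optimal. Two questions remain open: the largest $p$ up to which planar voting always helps, and the exact value of $K_3$.

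## Appendix A. Proof for Lemma 1

Since $F(y)+F(y+k)=M$, we have $F\le M-\theta<\theta$ on $S'=S+k$. So $S$ and $S'$ are disjoint, and $\#S\le k$.

Let $j\in\{1,\dots,k\}$ be the least integer for which some $y\in S'$ has $y+j\in S$. By minimality, none of $y+1,\dots,y+j-1$ lies in $S\cup S'$. Neither do their translates by $k$. These $2(j-1)$ points are distinct, so $j\le k+1-\#S$. With $I=\{y+k,\dots,y+k+j-1\}$,
$$2\theta-M\le F(y+j)-F(y)\le\frac1k\sum_{i\in I}f(i).\qquad\blacksquare$$

## Appendix B. Proof for Lemma 2

Write $\kappa=\kappa(c)$, so that $0\le\kappa\le0.614$. For $0\le t<k$ put $a_t=\min(r(t),1)$ and $a'_t=\min(r(t+k),1)$, and let $\langle\cdot\rangle$ denote the average over these $t$. Then $V=\langle aa'\rangle$. Define
$$\delta=\langle(1-a)(1-a')\rangle,\qquad\nu=\langle\min(a,a')\rangle,\qquad z=N+\nu+H-1 .$$
Since $N=\langle a+a'\rangle+H$,
$$N=1-\delta+H+V.\tag{3}$$
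The lemma is therefore equivalent to
$$D\le\frac{4N}k+\kappa(1-\delta)+5.4H+5.1V.\tag{4}$$
If $N\ge2$, then $H+V\ge1$, and (4) follows from $D\le4$. If $N<c$, then $D=0$. So assume $c\le N<2$.

For $0\le a'\le a\le1$ and $\beta>0$,
$$a'=aa'+a'(1-a)\le aa'+\sqrt{aa'(1-a)(1-a')}\le\Big(1+\frac1{4\beta}\Big)aa'+\beta(1-a)(1-a').$$
By symmetry this bounds $\min(a,a')$ in general. Together with (3) it gives
$$z\le2H+\Big(2+\frac1{4\beta}\Big)V-(1-\beta)\delta.\tag{5}$$

**Horizontal step.** For $g\in[0,1]$ let $f_g=r+\min(r,g)$, and set
$$S_g=\Big\{y:\frac1k\sum_{t=y}^{y+k-1}f_g(t)\ge2c\Big\},\qquad\sigma_g=\frac{\#S_g}k .$$
The sets $S_g$ increase with $g$. Let $\ell(y)=\#\{x:W(x,y)\ge c\}$.

Suppose that $y\notin S_0$ and $\ell(y)\ge1$. Apply Lemma 1 with $\theta=c$ to $f(x)=k^{-1}\sum_{t=y}^{y+k-1}Y(x,t)$. Its total mass is $M=k^{-1}\sum_{t=y}^{y+k-1}r(t)<2c$. Since
$$\frac1k\sum_{x\in I}Y(x,t)\le\min\big(r(t),\#I/k\big),$$
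we get $\ell(y)\le k$ and $y\in S_{j/k}$ for all $j$ with $k+1-\ell(y)\le j\le k$. Thus
$$\ell(y)\le k\,\mathbb I(y\in S_0)+\sum_{j=1}^k\mathbb I(y\in S_{j/k}).$$
This also holds for $y\in S_0$, where the right side is $2k$. Summing over $y$,
$$D\le\sigma_0+\frac1k\sum_{j=1}^k\sigma_{j/k}.\tag{6}$$

**Vertical step.** Put $N_g=k^{-1}\sum_tf_g(t)$. Then $N_0=N$. Since $\min(a,g)+\min(a',g)\le g+\min(a,a')$,
$$N_g+H\le1+z+g.\tag{7}$$
If $S_g\ne\varnothing$, then $N_g\ge2c$ and
$$\sigma_g\le\mathbb I(N_g\ge4c)+1+\frac1k-\frac{4c-N_g-H}{1+g}.\tag{8}$$
For $N_g\ge4c$ this follows from $\sigma_g\le2$. For $N_g<4c$, apply Lemma 1 to $f_g$ with $\theta=2c$. Since $f_g\le1+g+(r-1)_+$, it gives $4c\le N_g+(1+1/k-\sigma_g)(1+g)+H$, which is (8).

Combining (7), (8) and $4c\ge2$, every nonempty $S_g$ satisfies
$$1+z+g\ge2c,\qquad\sigma_g\le\mathbb I(g\ge1-z)+\frac1k+2-\frac{4c-z}{1+g}.\tag{9}$$

For $0\le\tau\le1-c$ define
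$$h_\tau(g)=\mathbb I(1+g\ge2c+\tau)\Big(2-\frac{4c+\tau}{1+g}\Big),\qquad\Phi(\tau)=\int_0^1h_\tau=\int_{2c+\tau}^2\Big(2-\frac{4c+\tau}u\Big)du .$$
Then $\Phi(0)=\kappa$. On $[0,1]$ the function $h_\tau$ is nondecreasing with values in $[0,1]$, so
$$\frac1k\sum_{j=1}^kh_\tau(j/k)\le\Phi(\tau)+\frac1k.\tag{10}$$

**Case 1: $z<0$.** Put $\tau=-z$ and $\eta=1-c\le1/2$. Then $0<\tau\le1-N\le\eta$. Also $S_0=\varnothing$, because $N<1\le2c$. By (6), (9) and (10),
$$D\le\Phi(\tau)+2/k\le\Phi(\tau)+4N/k .$$
Substituting $u=2-s$ and expanding $1/(2-s)$ in powers of $s$ gives
$$\kappa=\sum_{i\ge0}\frac{4\eta^{i+2}}{(i+1)(i+2)},\qquad\Phi(\eta)=\sum_{i\ge0}\frac{i+4}{2^{i+3}}\cdot\frac{4\eta^{i+2}}{(i+1)(i+2)} .$$
The factors $(i+4)/2^{i+3}$ decrease, starting from $1/2$ and $5/16$. Hence $\Phi(\eta)\le\kappa/2-\eta^3/8$. The ratio $\kappa/\eta^2$ increases with $\eta$, so $\kappa\le2.5\,\eta^2$. It follows that
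$$\Phi(\eta)\le\kappa\Big(\frac12-\frac\eta{20}\Big)\le\kappa(1-1.05\,\eta).$$
Since $\Phi''(\tau)=\tau/(2c+\tau)^2\ge0$, convexity yields $\Phi(\tau)\le\kappa(1-1.05\,\tau)=\kappa(1+1.05z)$. Now (5) with $\beta=1/21$ gives
$$\Phi(\tau)\le\kappa(1-\delta+2.1H+7.62V)\le\kappa(1-\delta)+1.3H+4.7V,$$
and (4) follows.

**Case 2: $z\ge0$.** Here (9) gives, for every $g$,
$$\sigma_g\le\mathbb I(g\ge1-z)+\frac1k+h_0(g)+\frac z{1+g}.$$
At most $kz+1$ of the points $j/k$ are at least $1-z$. Moreover $k^{-1}\sum_{j=1}^k(1+j/k)^{-1}\le\log2<0.7$. By (6) and (10),
$$D\le\sigma_0+\kappa+\frac3k+1.7z .$$

If $N<1$, then $\sigma_0=0$, and (5) with $\beta=1/4$ gives
$$D\le\kappa+\frac3k-1.275\,\delta+3.4H+5.1V .$$
If $1\le N<2$, then (8) and (3) give $\sigma_0\le1/k+N+H-1=1/k+2H+V-\delta$. Now (5) with $\beta=3/4$ gives
$$D\le\kappa+\frac4k-1.425\,\delta+5.4H+5V .$$
For $k\ge5$ we have $\kappa+3/k\le1.275$ and $\kappa+4/k\le1.425$. So in both subcases
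$$D\le(\kappa+4/k)(1-\delta)+5.4H+5.1V .$$
Since $1-\delta\le N$ by (3), this proves (4). $\blacksquare$

## Appendix C. Proof for Theorem 1

Place i.i.d. observations and randomizations on $\mathbb Z_{2k}^2$, and define the votes by the same rule. The blocks with corners in a $(k+1)\times(k+1)$ array cover a $2k\times2k$ square, which maps injectively to the torus. Their votes therefore have the same joint law as in the plane. In particular, $\mathbb ED=4q(c)$ and $\mathbb EN=4p$.

Since $y+y'-1\le yy'$ for $y,y'\in[0,1]$,
$$(r(t)-1)_+\le\frac1k\sum_{x=0}^{k-1}Y(x,t)\,Y(x+k,t).$$
The two blocks in each product are disjoint and belong to the same grid. Hence $\mathbb EH\le2p_{(2)}$.

The variables $r(t)$ and $r(t+k)$ depend on disjoint sets of pixels and randomizations. Both have mean $2k^{-1}\sum_{x=0}^{k-1}p_{(x,t)}$. By the Cauchy–Schwarz inequality, $\mathbb EV\le4p_{(2)}$. Taking expectations in Lemma 2 and dividing by $4$ proves (1).

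For (2), replace each entry of the array by an $n\times n$ square of equal entries, and apply Lemma 2 with $nk$ in place of $k$. The quantities $N,H,V$ do not change. The new window averages are the values of the bilinear interpolation $\bar W$ of $W$ on a lattice of mesh $1/n$. The set $\{\bar W\ge c\}$ is semialgebraic, hence Jordan measurable. Letting $n\to\infty$ gives
$$k^{-2}\,|\{\bar W\ge c\}|\le\kappa(c)N+(5.4-\kappa(c))H+(5.1-\kappa(c))V .$$
Each value of $\bar W$ involves a $(k+1)\times(k+1)$ array of votes, so the left side has mean $4\bar q(c)$. This proves (2). Optimality was shown in Section 4. $\blacksquare$

## Appendix D. Proof for Theorem 2

For $k\ge11$, (1) gives $q(1/2)\le(0.978+6.88p)\,p$, which is less than $p$ for $0<p\le0.003$.

Let $2\le k\le10$ and $T=\lfloor k^2/2\rfloor+1$. We reduce to a single clump of wrong votes, in the spirit of Aldous (1989). For $E\subset Q$ put
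$$\mathcal M(E)=\{x\in\mathbb Z^2:\#(E\cap(x+Q))\ge T\},\qquad\gamma_k=\max_{E\ne\varnothing}\frac{\#\mathcal M(E)}{\#E}.$$
Run the rule on $\mathbb Z_{4k}^2$. Outside an event of probability at most $(4k)^4p^2$, no two disjoint blocks both vote $1$. The corners of the blocks voting $1$ are then pairwise within distance $k-1$ in each coordinate, so they lie in a translate of $Q$. Counting pixels gives
$$\mathbb P(w(0)>1/2)\le\gamma_k\,p+(4k)^4p^2 .$$
It remains to show that $\gamma_k<1$.

Suppose that $\#\mathcal M(E)\ge n=\#E\ge1$. Apply Lemma 1 with $\theta=T/k$ to the column counts of $E$, which are at most $k$. This gives $n+k(k+1-\#S)\ge2T\ge k^2+1$, so $\#S\le\lceil n/k\rceil$. The first coordinates of the points of $\mathcal M(E)$ lie in $\{1-k,\dots,k-1\}$, and their residues lie in $S$. The same argument applies to rows. Therefore
$$T\le n\le\#\mathcal M(Q)\qquad\text{and}\qquad n\le\lceil n/k\rceil^2.\tag{11}$$
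Counting the solutions of $(k-|x_1|)_+(k-|x_2|)_+\ge T$ gives the following values.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $T$ | 3 | 5 | 9 | 13 | 19 | 25 | 33 | 41 | 51 |
| $\#\mathcal M(Q)$ | 1 | 5 | 9 | 13 | 21 | 29 | 37 | 49 | 57 |

The only solution of (11) is $k=4$, $n=9$. In that case $\mathcal M(E)=\mathcal M(Q)=\{-1,0,1\}^2$, and each of these nine windows contains all of $E$. But the nine windows have only four points in common, a contradiction. $\blacksquare$

## Appendix E. Proof for Theorem 3

Let $\mathcal I=[0,1]^d$ and $\pi(x)=\prod_i(1-|x_i|)_+$. For measurable $f:\mathcal I\to[0,1]$, extended by zero, put
$$\Lambda_c(f)=\Big|\Big\{x:\int_{x+\mathcal I}f\ge c\Big\}\Big|,\qquad\Gamma_d(c)=\sup_{\int f>0}\frac{\Lambda_c(f)}{\int f},\qquad\kappa_d(c)=\Lambda_c(1)=|\{\pi\ge c\}| .$$

**Reduction to a geometric problem.** We first show that
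$$K_d\le\Gamma_d(c)\qquad\text{for every }0<c<1/2.\tag{12}$$
Run the rule on $\mathbb Z_{4k}^d$, and set $f(\xi)=Y_{\lfloor k\xi\rfloor}$ on $(\mathbb R/4\mathbb Z)^d$. Moving a unit window by at most $1/k$ in each coordinate changes its mass by at most $d/k$. So
$$4^d\,\mathbb P(w(0)\ge1/2)\le\mathbb E\Big|\Big\{x:\int_{x+\mathcal I}f\ge\frac12-\frac dk\Big\}\Big| .$$
Cut the torus into cubes of side $1/J$. Call a cube heavy if the mean of $f$ on it is at least $1/J$, which has probability at most $Jp$. Two cubes whose indices are at cyclic distance more than $J$ in some coordinate depend on disjoint blocks. Hence, outside an event of probability at most $(4J)^{2d}J^2p^2$, all heavy cubes lie in one box of side $1+1/J$.

On this good event, let $f_0$ be the restriction of $f$ to a unit cube inside that box. Every unit window carries at most $(1+1/J)^d-1+1/J$ of the mass of $f-f_0$. For $J$ and $k$ large in terms of $c$ and $d$, we obtain
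$$\mathbb P(w(0)\ge1/2)\le\Gamma_d(c)\,p+(4J)^{2d}J^2p^2,$$
which proves (12).

Conversely, let $A\subset\mathcal I$ be a finite union of boxes of positive volume, and let $E=kA\cap Q$. Let $Y_v=1$ exactly when $v+E$ contains an outlier. As the outlier probability tends to zero,
$$\frac{\mathbb P(w(0)\ge1/2)}p\to\frac{\#\{x\in\mathbb Z^d:\#(E\cap(x+Q))\ge k^d/2\}}{\#E}.$$
Letting $k\to\infty$ gives
$$K_d\ge\frac{|\{x:|A\cap(x+\mathcal I)|>1/2\}|}{|A|}.\tag{13}$$

Taking $A=\mathcal I$ in (13) shows that $K_d\ge\kappa_d$. Since $\Lambda_c(f)\le\kappa_d(c)$, and $\Lambda_c(f)>0$ forces $\int f\ge c$, we have $\Gamma_d(c)\le\kappa_d(c)/c$. Letting $c\uparrow1/2$ in (12) gives $K_d\le2\kappa_d$.

**Dimensions one and two.** Theorem 1 gives $K_2\le\kappa_2$. Now let $d=1$ and $c<1/2$. If $\int f\ge2c$, then $\Lambda_c(f)/\int f\le(2-2c)/(2c)$. If $c\le\int f<2c$, any two windows of mass at least $c$ overlap in length at least $2c-\int f$, so $\Lambda_c(f)\le1-2c+\int f$. In both cases the ratio is at most $(1-c)/c$. Hence $K_1\le1$.

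**Strict inequality for $d\ge3$.** Put $L=\log2$, and take $A=\mathcal I\setminus[0,t]^d$ in (13). Compared with $A=\mathcal I$, a point $x$ is lost only if $1/2<\pi(x)\le1/2+t^d$ and $x_i\le t$ for all $i$.

A product of $d$ independent uniform variables has density $\log^{d-1}(1/u)/(d-1)!$. So the lost points in the negative orthant have volume at most $t^dL^{d-1}/(d-1)!$. Those with some $x_i\in[0,t]$ have volume $O(t^{d+1})$, by the same density formula in dimension $d-1$. Therefore
$$K_d\ge\frac{\kappa_d-t^dL^{d-1}/(d-1)!-O(t^{d+1})}{1-t^d}.$$
This exceeds $\kappa_d$ for small $t$ provided that $\kappa_d>L^{d-1}/(d-1)!$. For $d=3$ we have $\kappa_3=4-4L-2L^2>0.266>L^2/2$. For $d\ge4$ we have $\kappa_d\ge2^{d-1}L^d/d!$ and $2^{d-1}L>d$.

**Large $d$.** The integral defining $\kappa_d$ concentrates at $t=\log2$, which gives $\kappa_d\sim(2\log2)^d/(2\,d!)$.

Fix $\varepsilon\in(0,1)$. For each $d$ choose $c\in[0.4,1/2)$ with $\kappa_d(c)\le(1+\varepsilon)\kappa_d$. If $\int f\ge1-\varepsilon$, then $\Lambda_c(f)/\int f\le\kappa_d(c)/(1-\varepsilon)$. We show that $\Lambda_c(f)=o(\kappa_d(c))$, uniformly over all other $f$. Since $\Lambda_c(f)>0$ forces $\int f\ge0.4$, (12) then gives $\limsup_d K_d/\kappa_d\le(1+\varepsilon)/(1-\varepsilon)$, as required.

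Let $h=1-f$ on $\mathcal I$, with mass $M>\varepsilon$, and put $G(x)=\int_{\mathcal I\cap(x+\mathcal I)}h$. For $X$ uniform on $\{\pi\ge c\}$,
$$\Lambda_c(f)/\kappa_d(c)=\mathbb P\big(G(X)\le\pi(X)-c\big).$$
The vector with coordinates $t_i=-\log(1-|X_i|)$ lies in the simplex $\{t\ge0,\ \sum_it_i\le\log(1/c)\}$. Its density is at most $1/c$ times the uniform one. Under the uniform law, both $\log(1/c)-\sum t_i$ and $\sum t_i^2$ have mean $O(1/d)$. Hence $\pi(X)-c\to0$ and $\sum X_i^2\to0$ in probability.

Condition on the $|X_i|$. We may assume that all are below $1/2$. The signs are independent and fair, and changing the $i$th sign changes $G$ by at most $|X_i|$. By the Efron–Stein inequality, the conditional variance of $G(X)$ is at most $\sum X_i^2$.

A point $\xi\in\mathcal I$ lies in $X+\mathcal I$ with conditional probability $2^{-n(\xi)}$, where
$$n(\xi)=\#\{i:\min(\xi_i,1-\xi_i)<|X_i|\}.$$
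We have $\int_{\mathcal I}n=2\sum|X_i|\le2\log(1/c)\le2$. By Jensen's inequality, the conditional mean of $G(X)$ is at least $M2^{-2/M}\ge\varepsilon2^{-2/\varepsilon}$. Chebyshev's inequality now shows that $\mathbb P(G(X)\le\pi(X)-c)\to0$, uniformly in $f$. $\blacksquare$

## Appendix F. Proof for Theorem 4

Below, $C$ denotes absolute constants. For a deterministic array $u=(u_{j,l})$ of thresholds in $[-\infty,\infty]$, the votes
$$Y_v(u)=\frac1m\sum_{l=1}^m\mathbb I(\tilde\mu_{v,l}\ge u_{[v],l})$$
form a block rule, with the choice of representatives as randomization. Let $w_u$ be its weight. Let $p_j(u)$ and $q_u(c)$ be its errors when all observations have the law of the indifference region, and let $\hat p_j(u)$ be the empirical error on $\mathscr R$. The SCUSUM votes equal $Y_v(\hat u)$ for a data-dependent $\hat u$, so it suffices to argue uniformly in $u$.

Split the blocks of $\mathscr R$ into nine classes according to their grid coordinates modulo $3$. Within a class of $b'$ blocks, the data that determine the weights in different blocks are i.i.d. Fix a position inside a block, and let $s_1,\dots,s_{b'}$ be the pixels of the class at that position.

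Let $\zeta_i$ be independent fair signs. For any real numbers $\xi_i$, sorting them and applying Doob's inequality gives
$$\mathbb E\sup_t\Big|\sum_{i=1}^{b'}\zeta_i\,\mathbb I(\xi_i\ge t)\Big|\le2\sqrt{b'}.\tag{14}$$
Symmetrize, average over positions and repetitions, and sum over the nine classes. This yields, for each grid $j$,
$$\mathbb E\sup_u|\hat p_j(u)-p_j(u)|\le Cb^{-1/2}.\tag{15}$$

Since $w_u(s_i)$ is an average of $mk^2$ such indicators, (14) also gives
$$\mathbb E\sup_{u,c}\Big|\sum_i\zeta_i\,(w_u(s_i)-c)\Big|\le3\sqrt{b'} .$$
We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that if $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $\mathcal T\subset\mathbb R^{b'}$ is bounded, then
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\zeta_i\varphi(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\zeta_it_i\Big| .$$

Let $0<\eta\le1/2$. Let $\psi$ equal $0$ on $(-\infty,-\eta]$, equal $1$ on $[0,\infty)$, and be linear in between. Apply symmetrization and then contraction with $\varphi=\eta(\psi-1)$. The average of $\psi(w_u(s)-c)$ over $\mathscr R$ then differs from its mean by at most a random variable $\Delta$, simultaneously for all $u$ and $c$, where $\mathbb E\Delta\le C/(\eta\sqrt b)$. Since $\mathbb I(t\ge0)\le\psi(t)\le\mathbb I(t\ge-\eta)$,
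$$\hat q(c)\le q_{\hat u}(c-\eta)+\Delta\qquad\text{for all }c\in[1/2,1].\tag{16}$$

It remains to bound $q_u(c-\eta)$ for deterministic $u$. If $c-\eta\ge1/2$, apply (1) at $c-\eta$. Otherwise apply (1) at $1/2$ to the votes $Y_v+2\eta(1-Y_v)$. Their weight is at least $1/2$ whenever $w_u\ge1/2-\eta$, and their means exceed $p_j(u)$ by at most $2\eta$.

As $|\kappa'|\le3$ on $[1/2,1]$, in both cases $q_u(c-\eta)$ exceeds the right side of (1) at $c$ by at most $C\eta$. By (15) and (16), the expectation in the theorem is at most
$$C\Big(\eta+\frac1{\eta\sqrt b}\Big).$$
Take $\eta=b^{-1/4}/2$. For the signal region, repeat the argument with $1-Y_v$ in place of $Y_v$. $\blacksquare$
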